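\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\mathrm T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\pto}{\stackrel{P}{\to}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fid}{fid}
\DeclareMathOperator{\Diag}{Diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\title{\bf\large WEAK FACTORS IN LINKED FACTOR ANALYSIS:\\ EXACT LIKELIHOOD ASYMPTOTICS AND A SINKHORN THRESHOLD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linked factor analysis fits one Gaussian factor model to several data sets that cover overlapping subsets of $d$ variables. We determine which weak factors its maximum likelihood estimator can find. The numbers of data sets and factors are fixed, overlaps are proportional to $d$, and the sample size $n$ satisfies $n/d\to\infty$ as $d\to\infty$. The weak factors are delocalized and may be accompanied by pervasive factors, to which they are asymptotically orthogonal within each group of variables. We prove that a finite-dimensional variational problem gives the global maximum of the unconstrained likelihood and the error in the weak part of the completed covariance. The estimator has a sharp threshold, determined by the Sinkhorn scaling of the co-observation counts. For every such design, the likelihood ratio test detects one additional factor whose Kullback--Leibler information exceeds $d/4$ to leading order, and no test improves this constant in the worst case. Linking also has two effects that do not occur with complete data. Adding a correctly specified data set can make the estimator lose a factor, and a single true factor can be fitted as two.
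\end{abstract}

\section{Introduction}

Factor models are a standard way of summarizing the dependence among many variables. In neuroscience, psychometrics and genomics, the variables often cannot all be recorded together. One observes instead $K$ independent data sets, where the $k$-th contains $n_k$ samples of the coordinates $V_k\subseteq\{1,\ldots,d\}$ of
\begin{equation}
X\sim N(0,\Sigma),\qquad \Sigma=\Lambda\Lambda^\T+\Psi,
\end{equation}
with $\Lambda$ of low rank and $\Psi$ diagonal. Vinci (2024) proposed maximizing the product of the $K$ likelihoods, a method called \emph{linked factor analysis} (LINFA). He developed confidence regions and information criteria for it with $d$ fixed.

A basic question remains: which factors survive a given pattern of missingness? In Vinci's analysis of $725$ neurons and $5253$ samples, the number of factors selected by BIC falls from nine to five as more pairs of neurons go unobserved. Theory for a fixed model cannot explain such losses, because every factor of a fixed model is eventually found. The factors at risk are the weak ones, whose squared loadings sum to order $\sqrt{d/n}$, where $n=\sum_kn_k$.

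For complete data, weak factors are understood through the eigenvalues of the sample covariance matrix (Baik et al., 2005; Paul, 2007; Onatski, 2012; Bai et al., 2018). For pervasive factors, there are high-dimensional theories of maximum likelihood (Bai and Li, 2012) and of principal components with missing entries (Xiong and Pelger, 2023). Spectral methods for overlapping blocks are studied by Zheng and Tang (2024), Zheng et al.\ (2026) and, with heterogeneous signal strengths, Liu et al.\ (2026). Ipsen and Hansen (2019) give a replica calculation for PCA with entries missing at random.

The closest rigorous results concern spiked Wigner matrices with unequal variances (Behne and Reeves, 2022; Guionnet et al., 2022; Pak et al., 2023; Mergny et al., 2024; Bandeira et al., 2024; De and Kunisky, 2025). They describe Bayes estimators, message passing and specially constructed eigenvectors. The LINFA maximum likelihood estimator (MLE) is none of these. It solves a nonconvex problem that does not reduce to an eigenvalue problem even when $\Psi$ is known. To our knowledge, its exact asymptotics have not been obtained before.

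In Section~\ref{sec:model}, we state the framework: a fixed overlap pattern, $d\to\infty$ with $n/d\to\infty$ at any rate, and both pervasive and weak factors. All our results are under these assumptions. In Section~\ref{sec:limit}, we give the limit of the maximized likelihood and of the estimator, for any fixed numbers of true and additional fitted factors. In Section~\ref{sec:threshold}, we locate the phase transition. In Sections~\ref{sec:tests} and~\ref{sec:selection}, we derive the consequences for tests, confidence regions and the choice of the number of factors. In Section~\ref{sec:examples}, we exhibit designs in which linking hides a factor or splits it in two. Section~\ref{sec:conclusions} concludes, and the appendices contain the proofs.

\section{The Linked Factor Model with Weak Factors}\label{sec:model}

\subsection{Framework}
Let $S_k$ be the sample second-moment matrix of the $k$-th data set. A superscript $(k)$ denotes restriction to the variables in $V_k$. Up to a constant, the log-likelihood is
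\begin{equation}
\ell(\Sigma)=-\frac12\sum_{k=1}^Kn_k\left\{\log\det\Sigma^{(k)}+\tr\big(S_k(\Sigma^{(k)})^{-1}\big)\right\}.
\end{equation}
Let $\hat\ell_m$ be its supremum over all $\Lambda\in\R^{d\times m}$ and all positive diagonal $\Psi$. We impose no bound on the loadings and no lower bound on the uniquenesses.

Let $W_1,\ldots,W_J$ be the group vertex tessellation of Vinci (2024), in which two variables share a group if they appear in the same data sets. We write $s\in k$ when $W_s\subseteq V_k$, and $x_s$ for the rows of a matrix $x$ that belong to $W_s$. The true covariance matrix and its pervasive part are
\begin{equation}
\Sigma^*=\Psi_*^{1/2}(I+\Gamma\Gamma^\T+\varepsilon\,\Xi\Xi^\T)\Psi_*^{1/2},\qquad
\Sigma^0=\Psi_*^{1/2}(I+\Gamma\Gamma^\T)\Psi_*^{1/2},\qquad \varepsilon=\sqrt{d/n}.
\end{equation}
Here $\Psi_*$ is any positive diagonal matrix, $\Gamma\in\R^{d\times p}$ and $\Xi\in\R^{d\times q_0}$. All three are deterministic and unknown. The integers $p,q_0\ge0$ are fixed.

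\subsection{Assumptions}
\begin{itemize}
\item[] \textbf{A1}: $K$, $J$ and the relation $s\in k$ are fixed. The graph joining data sets that overlap is connected. As $d\to\infty$, $|W_s|/d\to\delta_s>0$.
\item[] \textbf{A2}: $n_k/n\to\pi_k>0$ and $n/d\to\infty$.
\item[] \textbf{A3}: The entries of $\Gamma$ are bounded and, if $p\ge1$, $\liminf\lambda_{\min}(\Gamma_s^\T\Gamma_s)/d>0$ for every $s$.
\item[] \textbf{A4}: $\Xi_s^\T\Xi_s\to Q_s$, $\max_{ij}|\Xi_{ij}|\to0$, and $\Gamma_s^\T\Xi_s=o(\sqrt d)$ for every $s$.
\end{itemize}
The matrices $Q_s$ may be singular, so a weak factor may be absent from some groups. The last part of A4 says that weak and pervasive loadings are asymptotically orthogonal within each group. It holds with high probability if the weak loadings have independent random signs.

\subsection{Design quantities}
The proportion of samples in which groups $s$ and $t$ are observed together tends to
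\[
N_{st}=\sum_{k:\ s,t\in k}\pi_k .
\]
The matrix $N$ is positive semidefinite, with nonnegative entries and positive diagonal. Write $\ip{A,B}=\tr(A^\T B)$. For families of matrices $A=(A_s)$ and $B=(B_s)$, define
\[
(NB)_s=\sum_tN_{st}B_t,\qquad \ip{A,B}_N=\sum_{s,t}N_{st}\ip{A_s,B_t},\qquad \|B\|_N^2=\ip{B,B}_N .
\]
Products of families are taken group by group. The \emph{information} in the weak factors is $\I=\|Q\|_N^2$. The Kullback--Leibler divergence between the laws of the observed data under $\Sigma^*$ and $\Sigma^0$ is $d\,\I/4+o(d)$.

\begin{definition}[\sc Sinkhorn profile and effective strength]
The Sinkhorn profile of the design is the positive vector $r$ satisfying
\begin{equation}\label{eq:sinkhorn}
r_s\,(Nr)_s=\delta_s,\qquad s=1,\ldots,J.
\end{equation}
The effective strength of the weak factors is the largest eigenvalue of a block matrix,
\begin{equation}\label{eq:theta}
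\theta=\lambda_{\max}\left(\left[\frac{N_{st}\,Q_s^{1/2}Q_t^{1/2}}{\sqrt{(Nr)_s(Nr)_t}}\right]_{s,t\le J}\right),
\end{equation}
with $\theta=0$ if $q_0=0$.
\end{definition}
Equation~\eqref{eq:sinkhorn} is a symmetric matrix scaling problem (Sinkhorn, 1964). Its unique solution maximizes the strictly concave function $\sum_s\delta_s\log r_s-\frac12\|r\|_N^2$. Note that $\|r\|_N=1$.

\section{Maximum Likelihood Estimation}

\subsection{The limit of the likelihood}\label{sec:limit}
Suppose that $p+q$ factors are fitted. For positive semidefinite matrices, let $\fid(C,A)=\tr\{(A^{1/2}CA^{1/2})^{1/2}\}$. For $M_s\in\R^{q_0\times q}$ and positive semidefinite $C_s\in\R^{q\times q}$, put $P_s=M_s^\T M_s$, $B_s=P_s+C_s$, and
\begin{equation}\label{eq:F}
F(M,C)=\|Q^{1/2}M\|_N^2-\frac12\|B\|_N^2+2\sum_s\sqrt{\delta_s}\,\fid\big(C_s,(NB)_s\big).
\end{equation}
Define $\Phi_q=\max F$, with $\Phi_0=0$. The set of maximizers is nonempty and compact, because the second term decreases quadratically in $B$ and the others grow at most linearly.

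Given fitted loadings $\hat\Lambda$, let $\hat w_s$ be the projection of $\varepsilon^{-1/2}(\Psi_*^{-1/2}\hat\Lambda)_s$ on the orthogonal complement of the columns of $\Gamma_s$. This is the part of the fit that estimates $\Xi_s$.

\begin{theorem}[\sc Exact asymptotics of the LINFA MLE]\label{th:main}
Under A1--A4, for every fixed $q\ge0$,
\begin{equation}\label{eq:main}
\frac2d\big\{\hat\ell_{p+q}-\ell(\Sigma^0)\big\}\pto1+p+\Phi_q,
\qquad\text{and hence}\qquad
\frac2d\big(\hat\ell_{p+q}-\hat\ell_p\big)\pto\Phi_q .
\end{equation}
Let $(\hat\Lambda,\hat\Psi)$ be any fit with $p+q$ factors whose log-likelihood is $\hat\ell_{p+q}-o_P(d)$. Then there are a random maximizer $(M,C)$ of $F$ and a random $U\in\R^{(p+q)\times q}$ with orthonormal columns such that, for every $s$,
\begin{equation}\label{eq:overlap}
\Xi_s^\T\hat w_s=Q_s^{1/2}M_sU^\T+o_P(1),\qquad \hat w_s^\T\hat w_s=UB_sU^\T+o_P(1).
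\end{equation}
\end{theorem}

Thus $M_s$ describes the signal captured in group $s$, and $C_s$ describes the noise absorbed there. For any two groups, including groups never observed together, Equation~\eqref{eq:overlap} gives the completion error
\[
\|\hat w_s\hat w_t^\T-\Xi_s\Xi_t^\T\|_F^2=\ip{B_s,B_t}-2\ip{Q_s^{1/2}M_s,Q_t^{1/2}M_t}+\ip{Q_s,Q_t}+o_P(1).
\]
When $q=q_0=1$, one may take $M_s\ge0$. Then $F$ is concave in $(P,C)$, and $\Phi_1$ is the value of a convex program in $2J$ variables. Theorem~\ref{th:main} is proved in Appendix~\ref{app:main}.

\subsection{The phase transition}\label{sec:threshold}

\begin{theorem}[\sc Sinkhorn threshold]\label{th:threshold}
Assume A1--A4 and let $q\ge1$.
\begin{enumerate}
\item[(i)] If $\theta\le1$, then $\Phi_q=2q$, and the only maximizer of $F$ is $M=0$, $C_s=2r_sI_q$.
\item[(ii)] If $\theta>1$, then $\Phi_q>2q$, and every maximizer has $Q^{1/2}M\ne0$.
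\end{enumerate}
Consequently, the fitted loadings have nonvanishing correlation with the weak loadings if and only if $\theta>1$.
\end{theorem}

Below the threshold, each additional factor raises twice the log-likelihood by $2d+o_P(d)$, whatever the design. Its squared loadings follow the Sinkhorn profile. Landa et al.\ (2022) proposed Sinkhorn scaling as a preprocessing step for rank estimation. Here the same scaling arises from the likelihood itself.

For $q_0=1$, the threshold of the spiked Wigner literature cited above corresponds to $\theta_*=1$, where $\theta_*^2=\lambda_{\max}([N_{st}Q_sQ_t/\sqrt{\delta_s\delta_t}])$. The matrix in \eqref{eq:theta} is the entrywise geometric mean of this matrix and of $[N_{st}r_sr_t/\sqrt{\delta_s\delta_t}]$, whose norm is one. The Cauchy--Schwarz inequality therefore gives $\theta\le\theta_*$. Theorem~\ref{th:hide} shows that the MLE can indeed miss a detectable factor.

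\begin{theorem}[\sc Design-free bounds]\label{th:bounds}
Under A1--A4, $\Phi_{q+1}\ge\Phi_q+2$ and $\Phi_q\le2q+\I/2$ for all $q\ge0$. If $q_0\ge1$, then
\begin{equation}\label{eq:lower}
\Phi_{q_0}\ \ge\ \frac{q_0}{2}\Big(\tau+\frac1\tau\Big)^2\ >\ q_0+\frac\I2,\qquad \tau=\max\big\{1,\sqrt{\I/q_0}\big\}.
\end{equation}
The first inequality in \eqref{eq:lower} is an equality if $Q_s=\beta r_sI_{q_0}$ for some $\beta\ge0$ and all $s$.
\end{theorem}

Among all weak factors with the same information, those following the Sinkhorn profile thus have the smallest likelihood gain.

\subsection{Hypothesis testing and confidence regions}\label{sec:tests}
Consider testing for one weak factor in addition to $p$ pervasive factors. For $a>0$, let $\varphi_a$ be the test that rejects when $2(\hat\ell_{p+1}-\hat\ell_p)>(2+a)d$.

\begin{theorem}[\sc Sharp detection boundary]\label{th:test}
Assume A1--A4.
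\begin{enumerate}
\item[(i)] If $q_0=0$, the rejection probability of $\varphi_a$ tends to zero. If $q_0=1$, $\I>1$ and $a<(\I-1)^2/(2\I)$, it tends to one.
\item[(ii)] Fix $0<\I<1$, and consider any tests whose rejection probability under $\Sigma^0$ tends to zero. They may use $\Gamma$ and $\Psi_*$. There is a sequence $\Xi$ satisfying A4, with $q_0=1$ and information $\I$, against which their power tends to zero.
\end{enumerate}
\end{theorem}

The minimax boundary is therefore a Kullback--Leibler divergence of $d/4$ for every design in A1--A2. The likelihood ratio test attains it with a cutoff that does not depend on the design.

A model with $m$ factors has $\kappa_m=d(m+1)-m(m-1)/2$ free parameters. The confidence region of Vinci (2024) compares $2\{\hat\ell_m-\ell(\Sigma)\}$ with a quantile of $\chi^2_{\kappa_m}$.

\begin{corollary}[\sc Confidence regions]\label{co:region}
Assume A1--A4 and let $m=p+q$ with $q\ge q_0$. If $q\ge1$, the region with the $\chi^2_{\kappa_m}$ cutoff has coverage tending to zero at every nominal level in $(0,1)$. For every $a>0$, the region with cutoff $(1+2m+a)d$ has coverage tending to one. The constant $1+2m$ cannot be lowered for any design.
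\end{corollary}

This does not contradict the theory for fixed $d$. Drton (2009) showed that chi-square limits can fail at singular points of factor models. In the present regime, the failure is complete even when the number of factors is correct, provided that one of them is weak.

\subsection{Model selection criteria}\label{sec:selection}
Fix $\bar q>q_0$, and let $\hat m$ minimize $-2\hat\ell_m+c\,\kappa_m$ over $p\le m\le p+\bar q$. AIC has $c=2$, and BIC has $c=\log n$.

\begin{corollary}[\sc Number of factors]\label{co:selection}
Under A1--A4, each of the following holds with probability tending to one, where $c$ is fixed in (i)--(iv).
(i) If $c<2$, then $\hat m=p+\bar q$.
(ii) If $c>2$ and $\theta\le1$, then $\hat m=p$.
(iii) If $c<\Phi_1$, which includes AIC when $\theta>1$, then $\hat m>p$.
(iv) If $c>2+q_0$, then $\hat m\le p+q_0$.
(v) BIC gives $\hat m=p$, however large $\theta$ is.
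\end{corollary}

\section{Two Effects of Linking}\label{sec:examples}

In the first example, a small set of variables is recorded for a long time, and all variables are recorded briefly. Every variable has a loading of the same magnitude.

\begin{theorem}[\sc Linking can hide a factor]\label{th:hide}
Assume A1--A2 with $V_1=W_1$, $V_2=W_1\cup W_2$, $\delta=(1/14,13/14)$ and $\pi=(24/25,1/25)$. Let $p=0$, $q_0=q=1$ and $\Xi_i=\pm2/\sqrt d$. The MLE from the first data set alone has nonvanishing correlation with the true loadings. The MLE from both data sets is asymptotically orthogonal to them in both groups.
\end{theorem}

With complete data and one weak factor, $\Phi_2=\Phi_1+2$. A second fitted factor then gains exactly what it would gain from pure noise. This can fail in a serial design.

\begin{theorem}[\sc Linking can split a factor]\label{th:split}
Assume A1--A4 with $q_0=1$ and $V_k=W_k\cup W_{k+1}$, $\pi_k=1/3$ for $k=1,2,3$. Let $\delta=(1-3a,a,a,a)$ and $Q=(0,\sqrt3,\sqrt3,\sqrt3)$. For all sufficiently small $a>0$,
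\[
\Phi_2>\Phi_1+2 .
\]
Hence AIC, and every criterion with $c$ sufficiently close to $2$, selects at least $p+2$ factors with probability tending to one. The true number is $p+1$.
\end{theorem}

The noise variables in the first data set shrink the loadings at one end of the chain. The other two data sets cannot accommodate this distortion with a single factor, so the fit uses a second one.

\section{Conclusions}\label{sec:conclusions}

Under A1--A4, the first-order behaviour of the LINFA MLE is described by the function \eqref{eq:F}. Whether the estimator finds a weak factor can be read from \eqref{eq:sinkhorn} and \eqref{eq:theta}, so designs can be compared before any data are recorded. The likelihood ratio test is optimal in the worst case, although the MLE can miss or duplicate particular factors.

Our results concern global maximizers, and we do not show that the EM algorithm reaches one. They also do not cover a growing number of data sets or a bounded ratio $n/d$. The behaviour of AIC when $\theta\le1$ depends on terms smaller than $d$, which we have not computed.

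\newpage
\begin{center}{\Large\bf Appendix}\end{center}
\appendix

\section{Proofs of Main Results}

The proofs use five lemmas, which are proved in Appendix~\ref{app:lemmas}.

The model is invariant under rescaling of the variables, so we take $\Psi_*=I$. Define
\begin{gather*}
T_k=(\Sigma^{0(k)})^{-1/2},\qquad \bar\Gamma_k=\Gamma^{(k)}(\Gamma^{(k)\T}\Gamma^{(k)})^{-1/2},\\
E_k=\varepsilon^{-1}(T_kS_kT_k-I),\qquad D_k=\varepsilon^{-1}(T_k\Sigma^{(k)}T_k-I),
\end{gather*}
where $\Sigma$ is a fit with $p+q$ factors, and
\begin{equation}
\mathcal L(D)=\sum_k\pi_k\Big\{\ip{E_k,D_k}-\frac12\|D_k\|_F^2\Big\}.
\end{equation}
The matrix $T_k$ acts as the identity on the orthogonal complement of $\Gamma^{(k)}$, and $T_k\Gamma^{(k)}=\bar\Gamma_k+o(1)$. By A3, A4 and the polar decomposition, there are matrices $\bar\Xi_s$ with $q_0$ orthonormal columns such that $\bar\Xi_s^\T\Gamma_s=0$ and $\Xi_s=\bar\Xi_sQ_s^{1/2}+o(1)$.

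The norm $\|\cdot\|$ is the operator norm. All $O$ and $o$ estimates hold on events of probability tending to one, uniformly over the fits considered. A matrix is \emph{negligible} if it has bounded rank and norm $o(1)$, and $\approx$ denotes equality up to a negligible matrix. Since $\|E_k\|=O(1)$ by Lemma~\ref{le:noise}, a negligible change of $D_k$ changes $\mathcal L$ by $o(1)$ whenever $\|D_k\|_F=O(1)$. Terms involving $\Gamma$ are absent if $p=0$.

We use the following formula for positive semidefinite $C$ and $A$ (Alberti, 1983; Bhatia et al., 2019):
\begin{equation}\label{eq:fid}
2\sqrt\delta\,\fid(C,A)=\inf_{G\succ0}\big\{\delta\ip{G^{-1},C}+\ip{G,A}\big\}.
\end{equation}
The infimum is attained if $C,A\succ0$, and any minimizer satisfies $GAG=\delta C$. In particular, $\fid$ is monotone in both arguments.

\subsection{Exact asymptotics}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
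By Lemma~\ref{le:quad}, it suffices to maximize $\mathcal L(D)$ over fits with $\|D_k\|_F=O(1)$. Let $Y_k$ and $Y$ be the Gaussian matrices of Lemma~\ref{le:noise}.

\medskip\noindent\emph{Step 1: lower bound.}
Let $\omega^*$ and $u^*$ be the maximizers in Lemma~\ref{le:noise}(ii) and (iii). Fix $a>0$, and take $x$ from Lemma~\ref{le:tree}. Consider the fit
\[
\Sigma=I+\varepsilon\omega^*+(\Gamma+\varepsilon u^*)(\Gamma+\varepsilon u^*)^\T+\varepsilon xx^\T .
\]
We have $\|\omega^*\|=o(1)$, and both $u^{*(k)}$ and $x^{(k)}$ are asymptotically orthogonal to $\bar\Gamma_k$. Hence
\[
D_k\approx\omega^{*(k)}+u^{*(k)}\bar\Gamma_k^\T+\bar\Gamma_ku^{*(k)\T}+x^{(k)}x^{(k)\T},
\]
and the four terms are asymptotically orthogonal to one another. The two lemmas give $\mathcal L(D)\ge1+p+\Phi_q-a-o(1)$.

\medskip\noindent\emph{Step 2: structure of an arbitrary fit.}
Write a fit as $\Sigma=I+\varepsilon\omega+LL^\T$, with $\omega$ diagonal. Fix $\eta\in(0,1)$ and let $\mathcal H=\{i:|\omega_{ii}|>\eta\}$. This set contains any variable whose fitted uniqueness is near zero. A prime will indicate that the rows in $\mathcal H$ have been set to zero.

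The rank of $D_k-\omega^{(k)}$ is at most a constant $\rho$. By the Eckart--Young theorem, the entries of $\omega^{(k)}$ other than the $\rho$ largest in absolute value have sum of squares at most $\|D_k\|_F^2$. Thus $|\mathcal H|=O(\eta^{-2})$, and $\|\omega'\|_F$ is bounded independently of $\eta$. Other constants below may depend on $\eta$ unless we say otherwise.

Define
\[
g_k=\Gamma'^{(k)}(\Gamma'^{(k)\T}\Gamma'^{(k)})^{-1},\quad
\mathcal P_k=I-g_k\Gamma^{(k)\T},\quad
A_k=g_k^\T L^{(k)},\quad
\tilde L_k=L^{(k)}-\Gamma^{(k)}A_k .
\]
Then $\Gamma^{(k)\T}g_k=I$, $\Gamma^{(k)\T}\mathcal P_k=0$ and $\mathcal P_k^\T L^{(k)}=\tilde L_k$. Put $\Pi_k=I-\bar\Gamma_k\bar\Gamma_k^\T$. By A3,
\[
T_k^{-1}g_k\approx\bar\Gamma_k,\qquad T_k^{-1}\mathcal P_k=\mathcal P_k\approx\Pi_k .
\]
The rows of $g_k$ vanish on $\mathcal H$ and are $O(1/d)$ elsewhere, so $\|\omega^{(k)}g_k\|_F=O(1/d)$. Multiplying the identity $T_k^{-1}D_kT_k^{-1}=\omega^{(k)}+\varepsilon^{-1}(LL^\T-\Gamma\Gamma^\T)^{(k)}$ on each side by $g_k$ or $\mathcal P_k$ gives
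\begin{equation}\label{eq:three}
A_kA_k^\T=I+O(\varepsilon),\qquad
\Pi_kD_k\bar\Gamma_k\approx\varepsilon^{-1}\tilde L_kA_k^\T,\qquad
\Pi_kD_k\Pi_k\approx\omega^{(k)}+\varepsilon^{-1}\tilde L_k\tilde L_k^\T .
\end{equation}
Restricting the last relation to $\mathcal H^c$ shows that $\|\tilde L_k'\|_F=O(\sqrt\varepsilon)$, with a constant independent of $\eta$.

If $s\in k$ and $s\in l$, then $\Gamma_s'(A_k-A_l)=(\tilde L_l')_s-(\tilde L_k')_s$. By A3 and the connectivity in A1, we obtain $A_k-A_1=O(\sqrt{\varepsilon/d})$ for all $k$. We can therefore choose orthonormal bases $U_k\in\R^{(p+q)\times q}$ of $\ker A_k$ with $U_k-U_1=O(\sqrt{\varepsilon/d})$. Set
\[
y_k=\varepsilon^{-1/2}\tilde L_kU_k=\varepsilon^{-1/2}L^{(k)}U_k .
\]
Since $I=U_kU_k^\T+A_k^\T(A_kA_k^\T)^{-1}A_k$ and $\tilde L_kA_k^\T=O(\varepsilon)$,
\begin{equation}\label{eq:y}
\varepsilon^{-1/2}\tilde L_k\approx y_kU_k^\T,\qquad \varepsilon^{-1}\tilde L_k\tilde L_k^\T\approx y_ky_k^\T .
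\end{equation}
The rows of $L$ are bounded, because $\Sigma_{ii}=O(1)$. Together with $\|y_k'\|=O(1)$, this gives $\|y_k\|=O(\varepsilon^{-1/2})$.

Let $\mathcal U$ be the span of the coordinate vectors of $\mathcal H$ and the columns of all the $\Gamma_s$, extended by zero. Let $\Pi$ project on $\mathcal U^\perp$. It is block diagonal over the groups, so it acts on each $\R^{V_k}$. Let $\Theta_k$ be an orthonormal basis of the orthogonal complement of $\bar\Gamma_k$ in $\mathcal U\cap\R^{V_k}$. These objects depend on the fit only through $\mathcal H$. Define
\[
x=\varepsilon^{-1/2}\Pi LU_1,\qquad u=\varepsilon^{-1}\Pi LA_1^\T,\qquad h_k=y_k^\T\Theta_k .
\]
We have $(\Pi L)^{(k)}=\Pi\tilde L_k'=O(\sqrt\varepsilon)$. Hence $\|x\|_F$ is bounded independently of $\eta$, and
\[
\Pi y_k=x^{(k)}+O(\sqrt{\varepsilon/d}),\qquad \varepsilon^{-1}\Pi\tilde L_kA_k^\T\approx u^{(k)} .
\]
Unit vectors of $\mathcal U$ have entries $O(d^{-1/2})$ outside $\mathcal H$, so $\omega'(I-\Pi)$ is negligible. Equations~\eqref{eq:three} and \eqref{eq:y} now give
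\begin{equation}\label{eq:blocks}
\Pi D_k\Pi\approx\omega'^{(k)}+x^{(k)}x^{(k)\T},\qquad
\Pi D_k\bar\Gamma_k\approx u^{(k)},\qquad
\Pi D_k\Theta_k\approx x^{(k)}h_k .
\end{equation}
In particular, $u$ and $x^{(k)}h_k$ are bounded, although $h_k$ need not be.

\medskip\noindent\emph{Step 3: upper bound.}
There are polynomially many possible sets $\mathcal H$. Each Gaussian estimate in this step fails with probability $e^{-cd}$ for a given $\mathcal H$ and a given accuracy. The estimates therefore hold for all $\mathcal H$ at once.

Split $\mathcal L$ into blocks according to $\R^{V_k}=\operatorname{ran}\Pi\oplus\operatorname{ran}\bar\Gamma_k\oplus\operatorname{ran}\Theta_k$. The block on $\mathcal U\times\mathcal U$ contributes at most $\frac12\sum_k\pi_k\|(I-\Pi)E_k(I-\Pi)\|_F^2$. This is $o(1)$, by Lemma~\ref{le:noise}(i), Gaussian tail bounds, and $(I-\Pi)\Xi\approx0$.

For the other blocks, use \eqref{eq:blocks}. By Lemma~\ref{le:noise}, the terms in $\omega'$ alone contribute at most $1+o(1)$, and those in $u$ at most $p+o(1)$. The cross terms between $\omega'$ and $xx^\T$ are at most $c_0\eta$, where $c_0$ does not depend on $\eta$. Put $\tilde B_s=x_s^\T x_s$, $M_s=\bar\Xi_s^\T x_s$ and $H_s=\sum_{k\ni s}\pi_kh_kh_k^\T$. Then
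\begin{equation}\label{eq:upper}
\begin{split}
\mathcal L(D)\le{}&1+p+\|Q^{1/2}M\|_N^2-\frac12\|\tilde B\|_N^2-\sum_s\ip{\tilde B_s,H_s}\\
&+\ip{Y,xx^\T}+2\sum_k\pi_k\ip{Y_k\Theta_k,x^{(k)}h_k}+c_0\eta+o(1).
\end{split}
\end{equation}

For $s\in k$, let $e_{ks}=\sqrt{\pi_k/\delta_s}\,(\Pi Y_k\Theta_k)_s$ and $a_{ks}=e_{ks}^\T x_s$. For fixed $s$, the columns of the $e_{ks}$ are independent isotropic Gaussian vectors in a subspace of bounded codimension. Together with the columns of $\bar\Xi_s$, they have Gram matrix $I+o(1)$. Let $\mathcal V_s$ be the span of all these columns, and let $C_s^\circ$ be the Gram matrix of the part of $x_s$ orthogonal to $\mathcal V_s$. Set
\[
C_s=C_s^\circ+\sum_{k\ni s}a_{ks}^\T a_{ks},\qquad B_s=M_s^\T M_s+C_s .
\]
Then $(1-o(1))\tilde B_s\preceq B_s\preceq(1+o(1))\tilde B_s$. Since $\ip{\tilde B_s,H_s}$ is bounded, we may replace $\tilde B$ by $B$ in \eqref{eq:upper}.

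By orthogonal invariance of the $Y_k$, the spaces $\mathcal V_s$ are independent of $\Pi Y\Pi$. Since $x=\Pi x$, Lemma~\ref{le:free} applies conditionally on them:
\[
\ip{Y,xx^\T}\le2\sum_s\sqrt{\delta_s}\,\fid\big(C_s^\circ,(NB)_s\big)+o(1).
\]
For any $G_s\succ0$, the remaining random term in \eqref{eq:upper} equals
\[
2\sum_s\sum_{k\ni s}\sqrt{\pi_k\delta_s}\,\tr(a_{ks}h_k)
\le\sum_s\big\{\delta_s\ip{G_s^{-1},C_s-C_s^\circ}+\ip{G_s,H_s}\big\}.
\]
Bound the fidelity terms by \eqref{eq:fid} with the same $G$, add, and take the infimum over $G$. This yields
\begin{equation}\label{eq:final}
\mathcal L(D)\le1+p+F(M,C;H)+c_0\eta+o(1),
\end{equation}
where
\begin{equation}\label{eq:FH}
F(M,C;H)=\|Q^{1/2}M\|_N^2-\frac12\|B\|_N^2-\sum_s\ip{B_s,H_s}+2\sum_s\sqrt{\delta_s}\,\fid\big(C_s,(NB)_s+H_s\big).
\end{equation}
By Lemma~\ref{le:dual}(iii), $F(M,C;H)\le\Phi_q$. Letting $\eta\to0$ proves \eqref{eq:main}.

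\medskip\noindent\emph{Step 4: the estimator.}
For a fit within $o_P(d)$ of the supremum, Equation~\eqref{eq:final} gives $F(M,C;H)\ge\Phi_q-c_0\eta-o(1)$. The pair $(M,C)$ is bounded independently of $\eta$. By Lemma~\ref{le:dual}(iii), both $H$ and the distance from $(M,C)$ to the maximizers of $F$ are arbitrarily small if $\eta$ is small and $d$ is large.

The matrix $\hat w^{(k)}$ is the projection of $\varepsilon^{-1/2}\tilde L_k$ on the sum of $\operatorname{ran}\Pi$ and a subspace of $\operatorname{ran}\Theta_k$. By \eqref{eq:y},
\[
\|\hat w^{(k)}-x^{(k)}U_1^\T\|_F\le\|h_k\|_F+o(1).
\]
Since $\pi_k\|h_k\|_F^2\le\tr H_s$ for $s\in k$, Equation~\eqref{eq:overlap} follows on letting $\eta\to0$.
\end{proof}

\subsection{The phase transition}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
Equation~\eqref{eq:sinkhorn} gives $F(0,2rI_q)=2q$. Appending a zero column to $M$ and a diagonal entry $2r_s$ to $C_s$ increases $F$ by $2$. Hence $\Phi_{q+1}\ge\Phi_q+2$. By its definition, $\theta$ is the smallest constant such that
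\begin{equation}\label{eq:rayleigh}
\|Q^{1/2}M\|_N^2\le\theta\,\ip{rI,P}_N\qquad\text{for all }M.
\end{equation}
Taking $G_s=r_sI$ in \eqref{eq:fid} gives
\begin{equation}\label{eq:sub}
F(M,C)\le2q+\|Q^{1/2}M\|_N^2-\ip{rI,P}_N-\frac12\|B-2rI\|_N^2 .
\end{equation}

If $\theta\le1$, it follows that $\Phi_q=2q$. At a maximizer, the last term of \eqref{eq:sub} vanishes, so $NB=2(Nr)I$. Also $r_sI$ attains the infimum in \eqref{eq:fid}, so $\delta_sC_s=r_s^2(NB)_s$ and $C_s=2r_sI$. Therefore $NP=0$, which forces $M=0$.

If $\theta>1$, take $q=1$ and $M\ne0$ with equality in \eqref{eq:rayleigh}. As $z\downarrow0$,
\[
F(\sqrt z\,M,\,2r-zP)=2+z(\theta-1)\ip{r,P}_N+O(z^2).
\]
Thus $\Phi_1>2$, and $\Phi_q>2q$ for all $q\ge1$. By \eqref{eq:sub}, no maximizer has $Q^{1/2}M=0$. The last assertion follows from \eqref{eq:overlap} and the compactness of the set of maximizers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bounds}]
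The first inequality was proved above. Applying $2\sqrt{\delta\mu}\le2\delta+\mu/2$ to the eigenvalues of $A^{1/2}CA^{1/2}$ gives $2\sqrt\delta\fid(C,A)\le2q\delta+\frac12\ip{C,A}$. The Cauchy--Schwarz inequality, first within each data set and then over $k$, gives $\|Q^{1/2}M\|_N^2\le\|Q\|_N\|P\|_N$. Since $\ip{P,B}_N\ge\|P\|_N^2$,
\[
F\le2q+\|Q\|_N\|P\|_N-\frac12\ip{P,B}_N\le2q+\frac\I2 .
\]

For \eqref{eq:lower}, let $q=q_0$. If $\tau=1$, the bound is $\Phi_q\ge2q$. Otherwise take $M_s=\sqrt z\,Q_s^{1/2}$ with $z=1-\tau^{-4}$, and let $(R,G)$ be as in Lemma~\ref{le:dual}(ii). Write $\|R\|_N=\sqrt q\,t$. Since $\ip{R,G}_N=q$, we have $\|G\|_N\ge\sqrt q/t$. Therefore
\[
\Phi_q\ge z\I-z\ip{R,Q}_N+\frac12\|R+G\|_N^2\ge q\Big\{z\tau(\tau-t)+\frac12\Big(t+\frac1t\Big)^2\Big\}.
\]
The right side is convex in $t>0$ and stationary at $t=\tau$, which proves the bound. The strict inequality in \eqref{eq:lower} follows from $\I\le q_0\tau^2$.

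If $Q_s=\beta r_sI$, the positive vector $(\sqrt{\delta_s})_s$ is an eigenvector of the scalar version of \eqref{eq:theta}. Hence $\theta=\beta$ and $\tau=\max\{1,\beta\}$. Lemma~\ref{le:dual}(i) with $(R,G)=(\tau rI,\tau^{-1}rI)$, together with \eqref{eq:rayleigh}, gives the reverse inequality.
\end{proof}

\subsection{Inference and model selection}

\begin{proof}[Proof of Theorem~\ref{th:test}]
Part (i) follows from Theorems~\ref{th:main}--\ref{th:bounds}, since $\frac12(\I^{1/2}+\I^{-1/2})^2=2+(\I-1)^2/(2\I)$.

For (ii), we use the second moment method, as in Perry et al.\ (2018). Let $\Xi_i=\sigma_i(\sqrt\I\,r_s/|W_s|)^{1/2}$ for $i\in W_s$, with independent uniform signs $\sigma_i$. Then $Q=\sqrt\I\,r$ has information $\I$. The pervasive factors add independent noise with the same law under both hypotheses. This cannot increase the second moment of the likelihood ratio, so we bound that moment with $p=0$.

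Let $\tilde\Xi$ be an independent copy of $\Xi$. Under the null, the second moment of the mixture likelihood ratio is
\[
\E\prod_k\big(1-\varepsilon^2\ip{\Xi^{(k)},\tilde\Xi^{(k)}}^2\big)^{-n_k/2}\le\E\exp(\sigma^\T A\sigma/2),
\qquad A_{ij}=(1+o(1))\frac{d\,\I N_{st}r_sr_t}{|W_s||W_t|},
\]
for $i\in W_s$ and $j\in W_t$, with a common factor $1+o(1)$. The matrix $A$ is positive semidefinite of rank at most $K$. By \eqref{eq:sinkhorn}, its row sums tend to $\I<1$. For a standard Gaussian vector $g$,
\[
\E\exp(\sigma^\T A\sigma/2)=\E\exp(g^\T A^{1/2}\sigma)\le\E\exp(g^\T Ag/2)=\det(I-A)^{-1/2}=O(1).
\]
By the Cauchy--Schwarz inequality, the average power of the tests tends to zero. With prior probability tending to one, $\|\Gamma_s^\T\Xi_s\|\le d^{1/4}$ for all $s$. Some deterministic sequence therefore satisfies A4 and has vanishing power.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{co:region} and~\ref{co:selection}]
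At $\Sigma=\Sigma^*$ we have $D_k\approx\Xi^{(k)}\Xi^{(k)\T}$, so $\mathcal L(D)\pto\I/2$. Hence
\[
\frac2d\{\hat\ell_m-\ell(\Sigma^*)\}\pto1+p+\Phi_q-\I/2 .
\]
By Theorem~\ref{th:bounds}, the limit exceeds $1+m$ if $q\ge\max\{1,q_0\}$. It is at most $1+2m$, with equality if $p=q_0=0$. Every fixed quantile of $\chi^2_{\kappa_m}$ is $(1+m+o(1))d$. This proves Corollary~\ref{co:region}.

The criterion at $p+q$ minus the criterion at $p$ is $d\{cq-\Phi_q+o_P(1)\}$. Parts (i)--(iii) of Corollary~\ref{co:selection} follow from Theorems~\ref{th:threshold} and~\ref{th:bounds}. Part (iv) follows from $\Phi_q-\Phi_{q_0}\le2q-q_0\le(2+q_0)(q-q_0)$ for $q>q_0$. Part (v) holds because the likelihood gains are $O_P(d)$.
\end{proof}

\subsection{The two examples}

\begin{proof}[Proof of Theorem~\ref{th:hide}]
Here $N_{11}=1$, $N_{12}=N_{22}=1/25$ and $Q_s=4\delta_s$. The Sinkhorn profile is $r=(1,25)/\sqrt{28}$, and
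\[
\theta=\frac4{\sqrt{28}}\,\lambda_{\max}\begin{pmatrix}1&1/5\\1/5&1\end{pmatrix},\qquad\text{so}\qquad\theta^2=\frac{144}{175}<1 .
\]
The first data set alone is complete, with $\varepsilon$ multiplied by $\sqrt{\delta_1/\pi_1}$. Its effective strength satisfies $\theta^2=16\pi_1\delta_1=192/175>1$. Apply Theorem~\ref{th:threshold} in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:split}]
We first verify the claim about complete data that precedes the theorem. If $J=1$, $q_0=1$ and $q=2$, a rotation makes the second column of $M$ zero. Apply Lemma~\ref{le:dual}(i) to the direct sum of $(r,r)$ and the dual pair that Lemma~\ref{le:dual}(ii) provides for the first column. This gives $\Phi_2\le\Phi_1+2$.

For the serial design, the maximizers of $F$ stay in a compact set as $a\to0$. Thus $\Phi_q$ is continuous at $a=0$, and it suffices to prove the strict inequality there. The value of $F$ is unchanged if $N$ is multiplied by $3$, $Q$ and $C$ are divided by $\sqrt3$, and $M$ is divided by $3^{1/4}$. We may therefore take $\pi_k=1$ and $Q=(0,1,1,1)$. Define
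\begin{gather*}
h(t)=t+\max_{b\ge t}\Big\{2\sqrt{b(b-t)}-\frac{b^2}2\Big\},\\
g(m_2,m_3,m_4)=h(\|m_2\|^2)+4-\frac12\sum_{k=2}^3\ \sum_{s,t\in\{k,k+1\}}\big(1-\ip{m_s,m_t}\big)^2 .
\end{gather*}
For $q=1$, put $b=B_1+B_2$ and note that $C_1\le b-M_2^2$. It is optimal to take $M_1=0$ and $C_2=C_3=C_4=0$, so $\Phi_1$ is the maximum of $g$ over scalars $m_s$. For $q=2$, make the same choices and take $C_1$ diagonal in an orthonormal basis adapted to $m_2$. This gives $\Phi_2\ge2+g(m)$ for all vectors $m_s\in\R^2$.

The function $h$ is concave. It satisfies $h(0)=2$ and $h(t)\ge2-O(t)$, as the choice $b=2$ shows. Also $h(1)<2$, because $2\sqrt{b(b-1)}<2b-1$.

Suppose that a scalar maximizer of $g$, which we may take nonnegative, were also a maximizer over vectors. Moving $m_3$ or $m_4$ in the orthogonal direction increases its norm and changes no other inner product. Hence $m_3,m_4\ge1$. Stationarity in $m_4$ reads
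\[
(1-m_3m_4)m_3+(1-m_4^2)m_4=0,
\]
so $m_3=m_4=1$. Stationarity in $m_3$ then gives $m_2(1-m_2)=0$.

If $m_2=0$, increasing $m_2$ gives a gain of first order and a loss of second order. The same is true of decreasing $m_2$ from $1$, because $h(1-z)\ge h(1)+z\{2-h(1)\}$. Both cases contradict maximality. Hence $\Phi_2>\Phi_1+2$.

Since also $\Phi_2>4$, we have $2c-\Phi_2<\min\{0,c-\Phi_1\}$ for $c$ near $2$. This proves the statement about model selection.
\end{proof}

\section{Lemmas}\label{app:lemmas}

Assumptions A1--A4 hold throughout this appendix.

\begin{lemma}[\sc Gaussian approximation]\label{le:noise}
On an enlarged probability space there are independent GOE matrices $Y_k$ on $\R^{V_k}$, with off-diagonal variance $1/(\pi_kd)$, such that the following hold.
\begin{enumerate}
\item[(i)] $\|E_k-\Xi^{(k)}\Xi^{(k)\T}-Y_k\|=o(1)$, and $\|E_k\|+\|\Diag E_k\|_F=O(1)$.
\item[(ii)] The maximum over diagonal $\omega$ of $\sum_k\pi_k\{\ip{E_k,\omega^{(k)}}-\frac12\|\omega^{(k)}\|_F^2\}$ is $1+o(1)$. The maximizer satisfies $\|\omega^*\|=o(1)$ and $\|\omega^*\|_F=O(1)$.
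\item[(iii)] The maximum over $u\in\R^{d\times p}$ of $\sum_k\pi_k\{2\ip{Y_k\bar\Gamma_k,u^{(k)}}-\|u^{(k)}\|_F^2\}$ is $p+o(1)$. The maximizer $u^*$ is bounded, and $\Gamma_s^\T u_s^*=o(\sqrt d)$.
\end{enumerate}
We write $Y=\sum_k\pi_kY_k$, with each $Y_k$ extended by zero. The off-diagonal entries of $Y$ in $W_s\times W_t$ have variance $N_{st}/d$.
\end{lemma}

\begin{proof}
A whitened observation has the form $g+\sqrt\varepsilon\,T_k\Xi^{(k)}z$, with $g$ and $z$ independent standard Gaussian vectors. We have $T_k\Xi^{(k)}\approx\Xi^{(k)}$, and the sample cross-moment of $g$ and $z$ has norm $O(\varepsilon)$. Hence
\[
E_k\approx E_k^0+\Xi^{(k)}\Xi^{(k)\T},
\]
where $I+\varepsilon E_k^0$ is the sample second-moment matrix of $g$.

By Bartlett's decomposition, $n_k(I+\varepsilon E_k^0)=(\sqrt{n_k}I+\mathsf U+\mathsf D)(\sqrt{n_k}I+\mathsf U+\mathsf D)^\T$. Here $\mathsf U$ is strictly lower triangular with independent standard Gaussian entries, and $\mathsf D$ is diagonal with $\|\mathsf D\|=O(\sqrt{\log d}+d/\sqrt n)$. Since $\|\mathsf U\|=O(\sqrt d)$, we obtain
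\[
\|E_k^0-(\mathsf U+\mathsf U^\T)/\sqrt{\pi_kd}\|=o(1).
\]
Adding an independent Gaussian diagonal of norm $o(1)$ produces $Y_k$.

The diagonal entries of the $E_k^0$ are independent and centered, with variances $(2+o(1))/(\pi_kd)$ and fourth moments $O(d^{-2})$. By A4, $\|\Diag(\Xi\Xi^\T)\|_F=o(1)$. This completes (i).

In (ii), $\omega_{ii}^*=N_{ss}^{-1}\sum_{k\ni s}\pi_k(E_k)_{ii}$ for $i\in W_s$, which is uniformly $o(1)$ by (i). The maximum is $\frac12\sum_sN_{ss}\sum_{i\in W_s}(\omega_{ii}^*)^2$, and it tends to $1$ by Chebyshev's inequality.

In (iii), $u_s^*=N_{ss}^{-1}\sum_{k\ni s}\pi_k(Y_k\bar\Gamma_k)_s$. Up to a negligible matrix, its entries are independent $N(0,1/(N_{ss}d))$ variables. The maximum is $\sum_sN_{ss}\|u_s^*\|_F^2=p+o(1)$, and the other claims follow.
\end{proof}

\begin{lemma}[\sc Localization]\label{le:quad}
Every fit with $p+q$ factors and $\ell(\Sigma)\ge\ell(\Sigma^0)$ has $\|D_k\|_F=O(1)$ for all $k$. Uniformly over fits with $\|D_k\|_F=O(1)$,
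\[
\frac2d\{\ell(\Sigma)-\ell(\Sigma^0)\}=\mathcal L(D)+o(1).
\]
\end{lemma}

\begin{proof}
Define $\tilde D_k$ by $I-\varepsilon\tilde D_k=(I+\varepsilon D_k)^{-1}$. Then
\begin{equation}\label{eq:exact}
\frac2d\{\ell(\Sigma)-\ell(\Sigma^0)\}=\sum_k\frac{n_k}n\Big[\ip{E_k,\tilde D_k}+\varepsilon^{-2}\big\{\log\det(I-\varepsilon\tilde D_k)+\varepsilon\tr\tilde D_k\big\}\Big].
\end{equation}
By the Woodbury identity, $\tilde D_k$ is a diagonal matrix plus a matrix of bounded rank $\rho$. Let $\chi$ be diagonal with independent Bernoulli$(1/2)$ entries. The off-diagonal part of $\tilde D_k$ equals $4\,\E_\chi[\chi\tilde D_k(I-\chi)]$, and each matrix in this average has rank at most $\rho$. Its nuclear norm is therefore at most $4\sqrt\rho\|\tilde D_k\|_F$. Lemma~\ref{le:noise}(i) now gives $|\ip{E_k,\tilde D_k}|\le c_1t_k$, where $t_k=\|\tilde D_k\|_F$.

For $z<1$, we have $\log(1-z)+z\le-c_2\min\{z^2,|z|\}$. The $k$-th bracket in \eqref{eq:exact} is thus at most $c_1t_k-c_2\min\{t_k^2,t_k/\varepsilon\}$. Since $\varepsilon\to0$, the sum can be nonnegative only if every $t_k$ is bounded.

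Finally, $\|\tilde D_k\|_F$ is bounded if and only if $\|D_k\|_F$ is. In that case $D_k-\tilde D_k=\varepsilon\tilde D_kD_k$ has nuclear norm $O(\varepsilon)$. Expanding the logarithm in \eqref{eq:exact} completes the proof.
\end{proof}

Call $(R,G)$ a \emph{dual pair} if $R_s$ and $G_s$ are symmetric $q\times q$ matrices with $G_s\succ0$ and $(NR)_s=\delta_sG_s^{-1}$. Define
\[
F^*(M;R,G)=\|Q^{1/2}M\|_N^2-\ip{R,P}_N+\frac12\|R+G\|_N^2 .
\]

\begin{lemma}[\sc Duality]\label{le:dual}
Let $F(M,C;H)$ be as in \eqref{eq:FH}, with $H_s\succeq0$.
\begin{enumerate}
\item[(i)] For every dual pair, $F(M,C;H)\le F^*(M;R,G)-\frac12\ip{\Delta,G}_N$, where $\Delta_s=G_s-(G_s^{-1}+H_s/\delta_s)^{-1}\succeq0$.
\item[(ii)] If $C$ maximizes $F(M,\cdot)$, there is a dual pair with $R+G=B$, $\delta_sC_s=G_s(NB)_sG_s$ and $F(M,C)=F^*(M;R,G)$. The last term of \eqref{eq:F} then equals $2\ip{G,B}_N$.
\item[(iii)] $F(M,C;H)\le\Phi_q$. If $F(M,C;H)\to\Phi_q$ along a sequence with $(M,C)$ bounded, then $H\to0$ and all limit points of $(M,C)$ maximize $F$.
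\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\tilde G=G-\Delta$, so that $\delta_s\tilde G_s^{-1}=(NR)_s+H_s$. Taking the inner product with $\tilde G_s$ gives $\ip{\tilde G_s,H_s}=\ip{\Delta_s,(NR)_s}$. Use $\tilde G$ in \eqref{eq:fid}, and note that $\ip{H_s,C_s}\le\ip{H_s,B_s}$. We obtain
\begin{align*}
F(M,C;H)-\|Q^{1/2}M\|_N^2+\ip{R,P}_N
&\le\ip{R+\tilde G,B}_N-\tfrac12\|B\|_N^2+\ip{\Delta,R}_N\\
&\le\tfrac12\|R+\tilde G\|_N^2+\ip{\Delta,R}_N\\
&=\tfrac12\|R+G\|_N^2-\ip{\Delta,G}_N+\tfrac12\|\Delta\|_N^2 .
\end{align*}
The second line uses that $N$ is positive semidefinite. Since $N$ has nonnegative entries and $0\preceq\Delta\preceq G$, we also have $\|\Delta\|_N^2\le\ip{\Delta,G}_N$.

(ii) Suppose that $(NB)_sv=0$ for a unit vector $v$. Then $C_sv=0$. Adding $zvv^\T$ to $C_s$ raises the $s$-th fidelity by $z\sqrt{N_{ss}}$, lowers no other fidelity, and raises $\|B\|_N^2$ by only $z^2N_{ss}$. This contradicts maximality, so $(NB)_s\succ0$. If $C_s$ were singular, adding $zI$ would gain order $\sqrt z$ at cost $O(z)$. Hence $C_s\succ0$.

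Let $G_s$ attain the infimum in \eqref{eq:fid} for $C_s$ and $(NB)_s$. With $G$ held fixed, the function
\[
C\mapsto\|Q^{1/2}M\|_N^2-\frac12\|B\|_N^2+\sum_s\delta_s\ip{G_s^{-1},C_s}+\ip{G,B}_N
\]
majorizes $F(M,\cdot)$ and touches it at the maximizer, where $F$ is differentiable. Its gradient vanishes there, so $(NB)_s=\delta_sG_s^{-1}+(NG)_s$. Take $R=B-G$. The remaining identities follow by substitution.

(iii) The inequality follows from (i) and (ii). For the second claim, pass to a subsequence along which $(M,C)\to(M^\infty,C^\infty)$. Apply (i) with the fixed dual pair that (ii) provides for $M^\infty$. Then $F^*(M;R,G)\to\max_CF(M^\infty,C)\le\Phi_q$, so $\ip{\Delta,G}_N\to0$. Hence $\Delta\to0$ and $H\to0$. By continuity, $F(M^\infty,C^\infty)=\Phi_q$.
\end{proof}

\begin{lemma}[\sc Uniform bound on the noise term]\label{le:free}
Let $\mathcal V_s\subseteq\R^{W_s}$ be deterministic subspaces of bounded dimension, and let $a,b>0$. For large $d$, the following holds with probability at least $1-e^{-cd}$, uniformly in the subspaces. For all $x\in\R^{d\times q}$ with $\|x\|_F\le b$,
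\[
\ip{Y,xx^\T}\le2\sum_s\sqrt{\delta_s}\,\fid\big(C_s^\circ,(N\tilde B)_s\big)+a,
\]
where $\tilde B_s=x_s^\T x_s$ and $C_s^\circ$ is the Gram matrix of the part of $x_s$ orthogonal to $\mathcal V_s$.
\end{lemma}

\begin{proof}
We use the following result. Let $X$ be a centered symmetric $m\times m$ Gaussian matrix. Let $\sigma^2=\|\E X^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. For deterministic $Z\succ0$ and $t\ge0$, with probability at least $1-e^{-t^2}$,
\begin{equation}\label{eq:bbvh}
X\preceq Z^{-1}+\E[XZX]+c_3\big\{\sqrt{\sigma v}\,(\log m)^{3/4}+vt\big\}I,
\end{equation}
where $c_3$ is universal. This is Theorem 2.1 of Bandeira et al.\ (2023), applied to $X-Z^{-1}-\E[XZX]$. The upper spectral edge of its free model is at most zero by the formula of Lehner (1999), in the form of Equation (1.6) of Bandeira et al.\ (2024).

Take $X=Y\otimes I_q$, so that $\sigma=O(1)$ and $v=O(d^{-1/2})$. Let $\mathsf P_s$ project on $\mathcal V_s$. For fixed $G_s\succ0$ and $z>0$, set
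\[
Z=\bigoplus_s(I-\mathsf P_s+z^{-1}\mathsf P_s)\otimes G_s/\delta_s .
\]
Write $N_{ij}=N_{st}$ for $i\in W_s$ and $j\in W_t$. In $q\times q$ blocks,
\[
\E[XZX]_{ij}=\frac1d\Big\{1_{i=j}\sum_lN_{il}Z_{ll}+N_{ij}Z_{ji}\Big\}.
\]
Thus $\E[XZX]=\bigoplus_sI\otimes(NG)_s+o(1)$ in operator norm. By \eqref{eq:bbvh}, with probability at least $1-e^{-cd}$, every $x$ with $\|x\|_F\le b$ satisfies
\[
\ip{Y,xx^\T}\le\sum_s\big\{\delta_s\ip{G_s^{-1},C_s^\circ+z\tilde B_s}+\ip{G_s,(N\tilde B)_s}\big\}+zb^2 .
\]
The pairs $(C^\circ,\tilde B)$ lie in a compact set on which $\fid$ is continuous. Finitely many $G$ therefore approximate the sum of the infima \eqref{eq:fid} within $a/2$, uniformly on this set. Choose $z$ small enough for this finite family, and take a union bound.
\end{proof}

\begin{lemma}[\sc Attainment]\label{le:tree}
For every $a>0$ there is a random $x\in\R^{d\times q}$ with $\|x\|_F=O(1)$ and $\Gamma_s^\T x_s=o(\sqrt d)$ such that
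\[
\sum_k\pi_k\Big\{\|\Xi^{(k)\T}x^{(k)}\|_F^2-\frac12\|x^{(k)\T}x^{(k)}\|_F^2\Big\}+\ip{Y,xx^\T}\ge\Phi_q-a-o(1).
\]
\end{lemma}

\begin{proof}
We use a block version of the tridiagonalization of Trotter (1984), with Gaussian conditioning as in Bolthausen (2014). Let $(M,C)$ maximize $F$, and let $G$ be as in Lemma~\ref{le:dual}(ii). Fix $z\in(0,1)$ and a depth $m$.

We build a forest of orthonormal vectors, each supported on one group. The roots in group $s$ are the columns of $\bar\Xi_s$ and $q$ further deterministic vectors orthogonal to $\Gamma_s$. Process the vectors of depth less than $m$ in breadth-first order. A vector $e$ in group $t$ receives one child in each group $s$ with $N_{st}>0$. This child is the normalized projection of $(Ye)_s$ on the orthogonal complement of all vectors constructed so far.

The law of $Y$ is invariant under rotations within the groups. By induction, given the past, the compression of $Y$ to the orthogonal complement of the processed vectors is distributed as the compression of an independent copy. Each projection above is therefore an isotropic Gaussian vector with variance $N_{st}/d$ in dimension $|W_s|-O(1)$. For a child $f$ of $e$, this gives
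\[
f^\T Ye=\sqrt{N_{st}\delta_s}+o(1),\qquad \Gamma_s^\T f=o(\sqrt d).
\]
Every other entry of $Y$ in this finite family is $o(1)$. Indeed, vectors constructed after the children of $e$ are orthogonal to $Ye$, and the remaining entries are conditionally centered Gaussian with variance $O(1/d)$.

Put $x=\sum_ee\,c_e^\T$, with $c_e\in\R^q$ chosen as follows. At the roots in group $s$, use the rows of $M_s$ and then those of $\sqrt{1-z^2}\,C_s^{1/2}$. For a child $f$ in group $s$ of a vector $e$ in group $t$, set $c_f=z\sqrt{N_{st}/\delta_s}\,G_sc_e$.

Define $\mathcal T(A)_s=G_s(NA)_sG_s/\delta_s$. This map preserves the semidefinite order, and $\mathcal T(B)=C\preceq B$. The contributions $B^j$ of depth $j$ to the Gram matrices satisfy $B^0=B-z^2\mathcal T(B)$ and $B^{j+1}=z^2\mathcal T(B^j)$. The sum telescopes, and $0\preceq\mathcal T^j(B)\preceq B$. Hence
\begin{gather*}
x_s^\T x_s=B_s+O(z^{2m}),\qquad \Xi_s^\T x_s=Q_s^{1/2}M_s+o(1),\\
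\ip{Y,xx^\T}=2z\sum_{j<m}\ip{G,B^j}_N+o(1)=2z\ip{G,B}_N+O(z^{2m})+o(1),
\end{gather*}
where the constants in $O(z^{2m})$ do not depend on $z$ or $m$. By Lemma~\ref{le:dual}(ii), the claim follows on taking $z$ close to $1$ and then $m$ large.
\end{proof}

\end{document}
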